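# Approximations of Avoidance Regions for a Rectangular Car Can Converge at an Iterated-Logarithm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately avoidance regions can be obtained when collisions are checked at discrete times. The vehicle is a rectangle driven by the four-dimensional point mass model. We construct a periodic traffic scenario with four rectangular obstacles, in which contact counts as a collision. Over $k$ periods, the best clearance from initial states within distance $\delta$ of a certain state is the reciprocal of a $k$-fold exponential of $\delta^{-1/2}$, up to a constant in the innermost argument. A safety margin $\varepsilon$ therefore moves the avoidance region away from that state by a distance of exact order $(\log^{(k)}(1/\varepsilon))^{-2}$, where $\log^{(k)}$ is the $k$-fold logarithm. Any other sound test on the sampled states can remove at most one of the $k$ logarithms. In a second scenario, with contact allowed, checking without a margin overestimates the region by at least a constant times $(\log^{(k)}(1/\Delta t))^{-2}$. Both scenarios are worst-case examples with exactly aligned data.

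**Keywords:** collision avoidance, backward reachable sets, level set approach, state constraints, lower bounds.

## 1. Motivation

Xausa, Baier, Bokanowski and Gerdts [11] compute avoidance regions for a rectangular car among moving obstacles by a Hamilton–Jacobi approach, without controllability assumptions. They also show [11, Section 4.2] that a distance larger than $\varepsilon$ at the discrete times excludes collisions in between, provided that $\Delta t<2\varepsilon/\bar v$. Here $\bar v$ bounds the relative velocities. As $\varepsilon$ and $\Delta t$ tend to zero, this test eventually accepts every collision-free trajectory. We ask how fast it recovers the avoidance region, and whether another test could be substantially faster.

For smooth constraints with an inward pointing condition, the set-valued Euler method converges with order one [3]. Without controllability, error estimates are available for the level set function [4], but they do not locate its zero level set. Examples in which a viability kernel does not depend linearly on a perturbation of the constraints are given in [5]. Recent planners treat the time between samples by refined margins [9] or by exact polynomial constraints [2]. For a different problem, the recovery of a reachable set from random endpoint samples, lower bounds exponential in the horizon are proved in [7]. The complexity of a nonholonomic path is estimated in [6] in terms of its distance to the obstacles.

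We show that, for the model of [11], no rate given by a fixed number of logarithms holds for all horizons, even in one fixed scenario. The number of sampling times needed to certify a safe trajectory can grow as a tower of exponentials whose height is linear in the horizon. The same holds for the number of steps of a piecewise constant control. A single obstacle with constant velocity already rules out every Hölder rate for the margin test. We are not aware of earlier lower bounds of tower type for these questions.

The mechanism has two parts. First, an obstacle corner acts on the side of the car at a distance $r$ ahead of its center. This forces the lateral offset $y$ to decay at a rate of order $1/r$, as for the classical tractrix. A longitudinal slack $\rho$ is thereby converted into a lateral slack $\exp(-c/\sqrt\rho)$. Second, two other obstacles convert a lateral slack $y$ back into a longitudinal slack $O(\sqrt y)$. The two conversions alternate once per period.

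Some ingredients are known in other settings. Exponentially flat terms occur in analytic optimal control, notably for the Martinet sphere [1]. Chains of degenerate constraints produce the Hölder exponents $2^{-k}$ in error bounds for matrix inequalities [10]. The confinement of a planar body by four contacts is classical in grasping [8].

The paper is organized as follows. Section 2 describes the model and the scenarios and states the results. Section 3 reduces the geometry to four level set functions. Sections 4 and 5 treat the two scenarios, and Section 6 concludes.

## 2. Problem setting and modelling

### 2.1. Presentation of the problem

The state is $z=(x,y,\psi,v)\in\mathbb R^4$. A *trajectory* is a solution of
$$
x'=v\cos\psi,\qquad y'=v\sin\psi,\qquad \psi'=w,\qquad v'=a,
$$
with measurable controls $|w|\le W$ and $a\in[a_{\min},a_{\max}]$, where $W>0$ and $a_{\min}<0<a_{\max}$. The vehicle $\mathcal V(z)$ is the rectangle $[-\ell,\ell]\times[-m,m]$, rotated by $\psi$ and centered at $(x,y)$. The target has the form used in [11],
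$$
\Omega=\{z:\ x\ge0,\ y\ge0,\ |\psi|\le\psi_0\}.
$$
The control bounds and the positive numbers $\ell,m,\psi_0$ are arbitrary. So is the mean speed $V>0$ of the traffic. No road constraint is needed.

**Definition 2.1.** Let $T>0$ be the horizon.

- A trajectory is *safe* if $z(T)\in\Omega$ and the vehicle is disjoint from all obstacles throughout $[0,T]$. Its *clearance* is the least distance to the obstacles during this time.
- A *sample set* is a finite set $\mathcal D\subset[0,T]$ containing $0$ and $T$. The uniform sample set $\mathcal D_{\Delta t}$ consists of $T$ and the multiples of $\Delta t$ in $[0,T]$.
- A sample set *certifies* $z(\cdot)$ if every trajectory that agrees with $z(\cdot)$ on $\mathcal D$ is safe.

A test that reads the sampled states and never accepts an unsafe trajectory can accept only certified trajectories. This remains true if the test knows the dynamics, the control bounds and the obstacle motions exactly.

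### 2.2. Two periodic scenarios

Fix an integer $N>\max(|a_{\min}|/a_{\max},\,a_{\max}/|a_{\min}|)$. Put $b=|a_{\min}|$ in Scenario 1 and $b=a_{\max}$ in Scenario 2. In both cases $|a|\le Nb$.

Taking a duration $\tau$ as the unit of time multiplies $V$ and $W$ by $\tau$, and $b$ by $\tau^2$. We fix $\tau$ so that $b$, $V$, $W$ and $b/V$ are sufficiently small in terms of $\ell,m,N$. This chooses the period of the traffic and does not restrict the vehicle.

Set
$$
P=6+6N,\qquad t_j=(j-1)P+3,\qquad J_j=[t_j-3,t_j+3].
$$
Let $q$ be the $P$-periodic $C^1$ function with
$$
q(t)=\tfrac b2(t-t_j)^2\ \text{ on }J_j,\qquad q''=-b/N\ \text{ between the intervals }J_j .
$$
Then $0\le q\le Pb$ and $|q'|\le3b$, and $q\ge9b/2$ between the $J_j$. Finally put $\gamma(t)=q(t+1)/(8P)$. This function vanishes exactly at the times $t_j-1$.

The obstacles are described in a frame whose origin moves along $(X(t),0)$.

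**Scenario 1.** Here $X(t)=Vt-q(t)$, and
$$
\begin{aligned}
\mathcal O_1&=[q,\,q+2\ell]\times[m,\,3m], &
\mathcal O_2&=[\ell,\,3\ell]\times[-\tfrac{5m}2,\,-\tfrac m2],\\
\mathcal O_3&=[-3\ell-\gamma,\,-\ell-\gamma]\times[\tfrac m2,\,\tfrac{5m}2],\quad &
\mathcal O_4&=[-\tfrac{3\ell}2,\,\tfrac\ell2]\times[-3m-b,\,-m-b].
\end{aligned}
$$
All four obstacles have the size of the vehicle, and $\mathcal O_1$ has the constant velocity $V$.

**Scenario 2.** Here $X(t)=Vt+q(t)$, and
$$
\begin{aligned}
\mathcal O_1&=[q-2\ell,\,q]\times[m,\,3m],\quad &
\mathcal O_2&=[\ell+\gamma,\,2\ell+\gamma]\times[-\tfrac m2,\,\tfrac m2],\\
\mathcal O_3&=-\mathcal O_2, &
\mathcal O_4&=[-\tfrac\ell2,\,\tfrac\ell2]\times[-2m-b,\,-m-b].
\end{aligned}
$$

In each scenario the obstacles are pairwise disjoint. They move along straight lines with periodic, piecewise constant accelerations, which need not obey the control bounds of the vehicle. The reference state is
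$$
z_*=(X(0),0,0,X'(0)).
$$

### 2.3. Main results

We write $\exp^{(k)}$ and $\log^{(k)}$ for the $k$-fold iterates, with $\exp^{(0)}(u)=u$. The positive constants $c,C,\delta_0$ may depend on the scenario and may change from line to line. They never depend on $k$, $\delta$, $\varepsilon$, $\Delta t$ or the trajectory.

**Theorem 2.2.** *In Scenario 1, let $k\ge1$, $T=kP$ and $0<\delta\le\delta_0$.*

*(i) Some safe trajectory starts within distance $\delta$ of $z_*$ and has clearance at least $1/\exp^{(k)}(C/\sqrt\delta)$. It is certified by every sample set whose gaps are at most this number.*

*(ii) Every safe trajectory starting within distance $\delta$ of $z_*$ satisfies*
$$
\operatorname{dist}\big(\mathcal V(z(T)),\mathcal O_1(T)\big)\le 1/\exp^{(k)}(c/\sqrt\delta).
$$

*(iii) Every sample set that certifies such a trajectory has at least $\exp^{(k-1)}(c/\sqrt\delta)$ points. If the yaw rate of such a trajectory is piecewise constant, it has at least this many jumps.*

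Let $\mathcal S$ be the avoidance region, that is, the set of initial states of safe trajectories. We consider two inner approximations:

- $\mathcal S_\varepsilon$, for which the safe trajectory must keep a distance at least $\varepsilon$ from the obstacles at all times of an arbitrary prescribed sample set;
- $\mathcal S^{\Delta t}$, for which it must be certified by $\mathcal D_{\Delta t}$.

Safe trajectories have positive clearance. Hence each point of $\mathcal S$ belongs to both approximations once $\varepsilon$ and $\Delta t$ are small.

**Corollary 2.3.** *In Scenario 1 with $T=kP$, the state $z_*$ lies in the closure of $\mathcal S$. For $\varepsilon$ small enough in terms of $k$,*
$$
\frac{c}{(\log^{(k)}(1/\varepsilon))^2}\le\operatorname{dist}(z_*,\mathcal S_\varepsilon)\le\frac{C}{(\log^{(k)}(1/\varepsilon))^2}.\tag{1}
$$
*For $k\ge2$ and $\Delta t$ small enough in terms of $k$,*
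$$
\operatorname{dist}(z_*,\mathcal S^{\Delta t})\ge\frac{c}{(\log^{(k-1)}(1/\Delta t))^2}.\tag{2}
$$

*Proof.* Solve the bounds of Theorem 2.2 for $\delta$. For (2), use that $\mathcal D_{\Delta t}$ has at most $T/\Delta t+2$ points. ∎

The lower bounds are also lower bounds for the Hausdorff error. By (1), replacing the margin $\bar v\Delta t/2$ by any fixed power of $\Delta t$ leaves the order of the error at $z_*$ unchanged.

The Hamilton–Jacobi formulation uses closed constraints, so it is also natural to allow contact. Call a trajectory *admissible* at time $t$ if the interior of the vehicle meets no obstacle. Let $\mathcal R$ be the set of initial states of trajectories that are admissible on $[0,T]$ and end in $\Omega$. Define $\mathcal R^{\Delta t}\supset\mathcal R$ by requiring admissibility only on $\mathcal D_{\Delta t}$. By compactness of the set of trajectories, every limit of points of $\mathcal R^{\Delta t}$ as $\Delta t\to0$ lies in $\mathcal R$.

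**Theorem 2.4.** *In Scenario 2, let $k\ge1$ and $T=kP$. For $0<\delta\le\delta_0$ put $z^\delta=z_*-(0,\delta,0,0)$.*

*(i) We have $\operatorname{dist}(z^\delta,\mathcal R)=\delta$.*

*(ii) Some trajectory from $z^\delta$ is admissible on $[0,T]$ and ends within distance $1/\exp^{(k)}(c/\sqrt\delta)$ of $\Omega$.*

*(iii) For $\Delta t$ small enough in terms of $k$, we have $z^\delta\in\mathcal R^{\Delta t}$ with $\delta=c\,(\log^{(k)}(1/\Delta t))^{-2}$.*

**Remark 2.5.** Form the value function of [11, Section 3] from the signed distance to $\Omega$ and a level set function of the admissible states. By (ii), its value is at most $1/\exp^{(k)}(c/\sqrt\delta)$ at a point whose distance from $\mathcal R$ is $\delta$. So a uniform error bound $\varepsilon$ for the value function cannot, by itself, guarantee an error of smaller order than $(\log^{(k)}(1/\varepsilon))^{-2}$ for the set.

## 3. Level set functions for the contact corners

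We use the lag $s=X-x$, the angle $\theta=-\psi$ and the lever arm $r=q+s$. Then
$$
y'=-v\sin\theta,\qquad s'=X'-v+v(1-\cos\theta).\tag{3}
$$
Write $\zeta=(s,y,\theta)$. In the moving frame the vehicle has center $(-s,y)$ and axes $(\cos\theta,-\sin\theta)$ and $(\sin\theta,\cos\theta)$.

In Scenario 1 the relevant corners of $\mathcal O_1,\dots,\mathcal O_4$ are
$$
(q,m),\qquad(\ell,-\tfrac m2),\qquad(-\ell-\gamma,\tfrac m2),\qquad(\tfrac\ell2,-m-b).
$$
Their signed distances to the lines carrying the left, front, rear and right sides of the vehicle are
$$
\begin{aligned}
g_1&=r\sin\theta+(m-y)\cos\theta-m,\\
g_2&=(\ell+s)\cos\theta+(\tfrac m2+y)\sin\theta-\ell,\\
g_3&=(\ell+\gamma-s)\cos\theta+(\tfrac m2-y)\sin\theta-\ell,\\
g_4&=(m+b+y)\cos\theta-(\tfrac\ell2+s)\sin\theta-m .
\end{aligned}
$$

Let $|\zeta|\le\eta$, where $\eta>0$ is small in terms of $\ell,m,N$. Each corner is then close to an interior point of the corresponding side. It lies outside the vehicle exactly when $g_i>0$, and in that case $\operatorname{dist}(\mathcal V,\mathcal O_i)\le g_i$. It lies outside the interior of the vehicle exactly when $g_i\ge0$.

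If moreover $\theta\ge0$, each corner minimizes over its obstacle the signed distance to the corresponding line. Thus, in Scenario 1,
$$
\operatorname{dist}(\mathcal V,\mathcal O_i)\ge g_i\qquad\text{when }\theta\ge0.\tag{4}
$$

Scenario 2 contains the same four corners, except that the second is shifted forward by $\gamma$.

**Lemma 3.1 (confinement).** *In either scenario, let a trajectory start within distance $\delta_0$ of $z_*$ and be admissible on $[0,T]$, with $T\ge1$. Then*
$$
|\zeta|\le\eta\quad\text{and}\quad V/2\le v\le2V\qquad\text{on }[0,T].
$$

*Proof.* In this proof the constants depend only on $\ell,m,N$. Up to errors $O(|\zeta|^2+b)$, the four signed distances are
$$
-y,\qquad s+\tfrac m2\theta,\qquad -s+\tfrac m2\theta,\qquad y-\tfrac\ell2\theta .
$$
Suppose that these four linear forms are nonnegative. The middle two give $\theta\ge0$ and the other two give $\theta\le0$, and it follows that $\zeta=0$. By homogeneity, their minimum is therefore at most $-c_0|\zeta|$ for every $\zeta$, with some $c_0>0$.

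For small $\eta$, an admissible configuration with $|\zeta|\le\eta$ thus satisfies $|\zeta|\le C_0b<\eta$. By continuity this bound holds on all of $[0,T]$.

On each time interval of length one, $\int v\cos\theta\,dt=V+O(b)$, while $v$ varies by at most $Nb$. Hence $v=V+O(b)$, and $b/V$ is small. ∎

The following recursion occurs in both scenarios.

**Lemma 3.2.** *Let positive numbers satisfy $\rho_1\le6\delta$ and $\rho_{j+1}\le C\exp(-c/\sqrt{\rho_j})$. Let $0<c_1\le c/4$. If $\delta$ is small enough in terms of $c_1$ and $C$, then for all $j$*
$$
c_1/\sqrt{\rho_j}\ \ge\ \exp^{(j-1)}\big(c_1/\sqrt{6\delta}\big).
$$

*Proof.* The numbers $u_j=c_1/\sqrt{\rho_j}$ satisfy $u_{j+1}\ge c_1C^{-1/2}e^{2u_j}$. This is at least $e^{u_j}$ once $u_j$ exceeds a fixed threshold. The threshold is exceeded for $j=1$, and hence for all $j$. ∎

We shall also use the inequality
$$
\exp^{(k)}(2u)\ge\big(\exp^{(k)}(u)\big)^2\qquad(u\ge1,\ k\ge1),\tag{5}
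$$
which follows by induction on $k$.

## 4. Scenario 1: secure collision avoidance

In Sections 4.1 and 4.2 we fix a safe trajectory on $[0,T]$, with $T=kP$, that starts within distance $\delta\le\delta_0$ of $z_*$. Lemma 3.1 applies to it, and all $g_i$ are positive.

### 4.1. Decay of the clearance

**Lemma 4.1.** *On $[0,T]$ we have $\theta>0$ and $r>0$. The function $y$ is strictly decreasing, and it is positive on $[0,T)$. Moreover*
$$
y'\le-c\,y/r,\qquad \theta\le Cr,\qquad \theta(t)\le C\sqrt{y(t-1)}\quad(t\ge1).\tag{6}
$$

*Proof.* The inequality $g_1>0$ reads
$$
r\sin\theta>y\cos\theta+m(1-\cos\theta).\tag{7}
$$
Consider a time at which $y\ge0$. Then $r\sin\theta>0$. If $\theta<0$, then $r<0$ and hence $s<0$, which gives $g_2<0$. So $\theta>0$, $r>0$ and $y'<0$ at every such time.

It follows that $y$ cannot reach zero from below. Since $y(T)\ge0$, the sign and monotonicity statements follow.

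The first two bounds in (6) come from the two terms on the right of (7). For the third, note that $\theta\ge\theta(t)/2$ on an interval of length $\min(1,\theta(t)/(2W))\ge c\,\theta(t)$ ending at $t$. Therefore
$$
y(t-1)\ge\int_{t-1}^tv\sin\theta\ge c\,\theta(t)^2 .\qquad∎
$$

The next lemma converts lateral slack into longitudinal slack. It uses the fact that, during $J_j$, the vehicle cannot brake harder than the moving frame.

**Lemma 4.2.** *For a sufficiently large constant $C_1$, put*
$$
\rho_1=6\delta,\qquad\rho_{j+1}=C_1\sqrt{y(t_j+1)}\quad(1\le j\le k).
$$
*Then $s\le\rho_j$ on $[t_j,t_j+1]$ for $1\le j\le k$.*

*Proof.* On $J_j$ we have $X''=-b\le v'$, so $X'-v$ is nonincreasing.

Let $j=1$. We have $s(0)\le\delta$ and $X'-v\le\delta$ on $[0,4]$. Also
$$
\int_0^4v(1-\cos\theta)\le\int_0^4v\sin\theta\le y(0)\le\delta .
$$
By (3), $s\le6\delta$ on $[0,4]$.

Now let $j\ge2$ and put $\Theta=\sqrt{y(t_{j-1}+1)}$. By Lemma 4.1, $0<\theta\le C\Theta$ on $[t_j-2,t_j+1]$. On this interval the function
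$$
\tilde s(t)=s(t)-\int_{t_j-2}^tv(1-\cos\theta)
$$
is concave by (3), and $|\tilde s-s|\le C\Theta$.

From $g_2>0$ we get $s(t_j-2)\ge-C\Theta$. From $g_3>0$ and $\gamma(t_j-1)=0$ we get $s(t_j-1)\le C\Theta$. For $t\in[t_j,t_j+1]$, concavity now gives
$$
\tilde s(t)\le\tilde s(t_j-1)+(t-t_j+1)\big(\tilde s(t_j-1)-\tilde s(t_j-2)\big)\le C\Theta .\qquad∎
$$

*Proof of Theorem 2.2 (ii).* Since $y\le\delta$, all $\rho_j$ are at most $C\sqrt\delta\le1$. Let
$$
F_j=[t_j,\ t_j+\sqrt{\rho_j}\,].
$$
On $F_j$ we have $r=q+s\le2\rho_j$. Hence (6) gives
$$
\theta(t)\le C\rho_j,\qquad y(t')\le y(t)\,e^{-c(t'-t)/\rho_j}\qquad(t\le t'\text{ in }F_j).\tag{8}
$$
In particular $y(t_j+1)\le\exp(-c/\sqrt{\rho_j})$. So $\rho_1,\dots,\rho_{k+1}$ satisfy the hypothesis of Lemma 3.2.

At time $T$, the last bound in (6) yields
$$
\operatorname{dist}(\mathcal V,\mathcal O_1)\le g_1\le r\sin\theta\le C\rho_{k+1}\le\sqrt{\rho_{k+1}} .
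$$
Lemma 3.2, with $c_1\le1$, completes the proof. ∎

### 4.2. Collisions between time steps

Small clearance alone does not prevent certification, because a trajectory with extremal controls can be determined by its endpoints. We therefore construct a colliding trajectory that has exactly the same samples and obeys the same control bounds.

**Lemma 4.3.** *There is a constant $M$ such that every interval $I\subset F_k$ of length $M\rho_k$ has the following properties.*

*(i) The yaw rate is not constant almost everywhere on $I$.*

*(ii) Some trajectory agrees with the given one outside the interior of $I$ and overlaps the interior of $\mathcal O_1$ at some time in $I$.*

*Proof.* Write $\rho=\rho_k$ and $h=M\rho\le1$, and shift time so that $I=[0,h]$. The constants below do not depend on $M$.

(i) Suppose that $\theta$ is affine on $I$. Being positive, it is at least $\frac14\max_I\theta$ on $[h/2,3h/4]$. Hence
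$$
y(h/2)\ge c\,h\max_I\theta\ge c\,\big(y(0)-y(h/2)\big).
$$
Thus $y(h/2)\ge c\,y(0)>0$, which contradicts (8) for large $M$.

(ii) We keep $v$ and change only the angle. For a function $f$ on $I$, set
$$
A(f)=\int_Iv\sin f,\qquad B(f)=\int_Iv(1-\cos f).
$$
Replace $\theta$ by any $W$-Lipschitz function with the same endpoint values and the same values of $A$ and $B$. By (3), the resulting trajectory has the same state at both ends of $I$.

*Step 1: comparison with two ramps.* Define
$$
\beta(t)=\max\{\theta(0)-Wt,\ \theta(h)-W(h-t),\ 0\}.
$$
Then $0\le\beta\le\theta$, and $\beta=\theta$ at both endpoints.

By (8) there is a constant $L$ such that $\theta\le WL\rho$ on $I$, and such that $y$ at least halves on each subinterval of length $L\rho$. Take $M\ge16L$. Then $\beta=0$ on $[L\rho,h-L\rho]$.

Put $\phi=\sin\theta-\sin\beta\ge0$ and
$$
D=\int_Iv\phi=A(\theta)-A(\beta),\qquad\text{so that}\qquad0<D\le C\rho h.
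$$
At least half of this integral comes from $[0,2L\rho]$, because
$$
\int_{2L\rho}^hv\phi\le y(2L\rho)\le y(L\rho)-y(2L\rho)=\int_{L\rho}^{2L\rho}v\phi .
$$
Moreover
$$
\cos\beta-\cos\theta=\frac{\sin^2\theta-\sin^2\beta}{\cos\beta+\cos\theta}\ge\frac{\phi^2}2 .
$$
The Cauchy–Schwarz inequality on $[0,2L\rho]$ now gives
$$
B(\theta)-B(\beta)\ge cD^2/\rho.\tag{9}
$$

*Step 2: matching $A$.* Let $\Lambda_1$ and $\Lambda_2$ be the symmetric tent functions of height one supported on $[h/4,h/2]$ and $[h/2,3h/4]$. For $0\le\mu,\nu\le Wh/8$, the function
$$
\beta+\nu\Lambda_1-\mu\Lambda_2
$$
is $W$-Lipschitz and has the required endpoint values. In this range, $\nu\mapsto A(\nu\Lambda_i)$ is continuous and strictly increasing, and lies between $c\nu h$ and $C\nu h$.

Fix a small constant $c_2>0$ and take $M$ large. For each $\mu\in[0,c_2h]$, the equation
$$
A(\nu\Lambda_1)=D+A(\mu\Lambda_2)
$$
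then has a unique solution $\nu(\mu)$ in this range. It is continuous in $\mu$ and satisfies
$$
\nu(\mu)\le C(D/h+\mu)\le C(M^{-1}+c_2)h\le Wh/8 .
$$
The function $\theta_\mu=\beta+\nu(\mu)\Lambda_1-\mu\Lambda_2$ satisfies $A(\theta_\mu)=A(\theta)$.

*Step 3: matching $B$.* At $\mu=0$,
$$
B(\theta_0)-B(\beta)\le C\nu(0)^2h\le CD^2/(M\rho).
$$
By (9), $B(\theta_0)<B(\theta)$ for large $M$.

At $\mu=c_2h$ we have $B(\theta_\mu)\ge ch^3$, whereas $B(\theta)\le C\rho^2h=Ch^3/M^2$. So $B(\theta_\mu)>B(\theta)$ for large $M$. Some intermediate $\mu$ therefore gives $B(\theta_\mu)=B(\theta)$.

*Step 4: the collision.* On $[0,h/8]$ we have $\theta_\mu=\beta\le\theta$. At time $h/8$ the new trajectory therefore has angle zero and a lateral position in $[y(h/8),\delta]$, where $y(h/8)>0$. Its lag differs from $s(h/8)$ by at most $B(\theta)\le C\rho^2$. Hence the vehicle overlaps the interior of $\mathcal O_1$. ∎

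*Proof of Theorem 2.2 (iii).* For small $\delta_0$, the interval $F_k$ contains at least $1/(2M\sqrt{\rho_k})$ intervals of length $M\rho_k$ with disjoint interiors. By Lemma 4.3, each interior contains a point of any certifying sample set. If the yaw rate is piecewise constant, each interior also contains one of its jumps. Apply Lemma 3.2 with $c_1\le1/(2M)$. ∎

### 4.3. Construction of a safe trajectory

*Proof of Theorem 2.2 (i).* We construct one trajectory on $[0,\infty)$ that serves for all $k$. It starts within distance $C\delta$ of $z_*$, which suffices after rescaling $\delta$.

*Lateral motion.* Let $K=12V$ and $\delta\le b/8$. Define $y$, period by period, by
$$
y(0)=\delta,\qquad y'=-Ky/Q,
$$
where
$$
Q=\max(q,\sigma_j)\ \text{ on }[(j-1)P,jP],\qquad\sigma_j=y(t_j-\tfrac12).
$$
This definition is not circular. Indeed $\sigma_j\le b/8$, so $Q=q$ except when $|t-t_j|<\frac12$.

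The function $Q$ is positive and Lipschitz, with $Q\le Pb$ and $|Q'|\le3b\le K/2$. Hence
$$
(y/Q^2)'=-(K+2Q')\,y/Q^3\le0 .
$$
Since $y''=K(K+Q')\,y/Q^2$, we obtain
$$
y/Q^2\le C\delta,\qquad|y'|+|y''|\le C\delta.\tag{10}
$$

*Controls.* Let $\sigma(t)=\sigma_j$ on $J_j$. Between these intervals, interpolate with a fixed smooth monotone step function. Then $0<\sigma\le\delta$ and $|\sigma'|+|\sigma''|\le C\delta$. Put
$$
v=X'-\sigma',\qquad\theta=\arcsin\frac{Ky}{vQ},\qquad s(t)=\sigma(t)-\int_t^\infty v(1-\cos\theta).
$$
Then $V/2\le v\le2V$, and (3) holds.

The acceleration equals $-b=a_{\min}$ on each $J_j$. Elsewhere it equals $b/N+O(\delta)$, which lies in $(0,a_{\max})$. By (10), $0<\theta\le C\delta$ and $|\theta'|\le C\delta\le W$. So the control bounds hold.

Since $1-\cos\theta\le\sin\theta$, we also have
$$
\sigma-y\le s\le\sigma .
$$
In particular, the initial state is within $C\delta$ of $z_*$, and $z(kP)\in\Omega$ for every $k$.

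*Clearance.* We claim that $g_i\ge y$ for all $i$. First,
$$
\sin\theta\ge6y/Q\ge6y/(Pb)\ge8y/m,
$$
because $b$ is small. Next, (10) gives $1-\cos\theta\le\sin^2\theta\le C\delta y$. So for small $\delta$, both $\ell(1-\cos\theta)$ and $m(1-\cos\theta)$ are at most $y$. We now check the four functions.

- Since $q+\sigma\ge Q$, (10) gives $r\ge Q-y\ge Q/2$. Thus $g_1\ge3y-y-y=y$.
- Since $s\ge-y$, we have $g_2\ge-y-y+4y\ge y$.
- If $|t-(t_j-1)|\le\frac12$ for some $j$, then $\sigma(t)=\sigma_j\le y(t)$. At all other times $\gamma\ge b/(64P)\ge\sigma$. So $\gamma-s\ge-y$ always, and $g_3\ge-y-y+4y-y=y$.
- Finally, $g_4\ge b-C\delta\ge y$.

By (4), the clearance on $[0,kP]$ is at least $y(kP)\ge\sigma_{k+1}$.

We have $\sigma_1\ge c\delta$. The integral of $1/Q$ from $t_j-\frac12$ to $t_{j+1}-\frac12$ is at most $C/\sqrt{\sigma_j}$. Hence
$$
1/\sigma_{j+1}\le\exp(C/\sqrt{\sigma_j})\le\exp(1/\sigma_j).
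$$
Use the first bound for $j=1$ and the second for $j\ge2$. This gives $1/\sigma_{k+1}\le\exp^{(k)}(C/\sqrt\delta)$.

*Certification.* Here we use the margin argument of [11, Section 4.2]. Consider a trajectory that agrees with ours on a sample set with gaps at most one. Its speed is bounded by $2V+Nb$. So its distance to the obstacles is Lipschitz in time, with a constant $\bar v$ independent of $k$ and $\delta$. It is therefore safe if all gaps are smaller than $2\sigma_{k+1}/\bar v$. By (5), doubling $C$ gives the statement. ∎

### 4.4. One obstacle with constant velocity

**Corollary 4.4.** *For $k=1$, Theorem 2.2 and estimate (1) remain true after deleting $\mathcal O_2$, $\mathcal O_3$ and $\mathcal O_4$. Thus, with one obstacle in uniform straight motion, $\operatorname{dist}(z_*,\mathcal S_\varepsilon)$ has exact order $(\log(1/\varepsilon))^{-2}$.*

*Proof.* On $[0,P]$, the control bounds alone give
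$$
|\theta|\le\delta+PW,\qquad v=V+O(b+\delta),\qquad|s|+|y|=O(V+\delta),
$$
with constants depending only on $N$. So the conclusion of Lemma 3.1 holds.

In Lemma 4.1, the obstacle $\mathcal O_2$ served only to exclude $y\ge0$ together with $\theta<0$. In that case the front left corner of the vehicle has abscissa close to $\ell$ and ordinate $y+\ell\sin|\theta|+m\cos\theta\in[m,3m]$. It lies in $\mathcal O_1$, so the case is still excluded.

The case $j=1$ of Lemma 4.2 and the proof of Lemma 4.3 use no other obstacle. The trajectory of Section 4.3 remains safe. ∎

## 5. Scenario 2: constraints checked without a margin

### 5.1. The exact reachable set

*Proof of Theorem 2.4 (i).* The trajectory with $\zeta\equiv0$ and $v=X'$ shows that $z_*\in\mathcal R$. It remains to prove that an admissible trajectory starting near $z_*$ with $y(0)<0$ never reaches $y=0$.

Lemma 3.1 applies. The two inner corners of each of $\mathcal O_2$ and $\mathcal O_3$ give
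$$
(\ell+\gamma+s)\cos\theta+(y\pm\tfrac m2)\sin\theta\ge\ell,\qquad
(\ell+\gamma-s)\cos\theta+(-y\pm\tfrac m2)\sin\theta\ge\ell .
$$
Together these imply
$$
|s\cos\theta+y\sin\theta|+\tfrac m2|\sin\theta|\le\gamma .
$$
Since $|y|\le m/2$ and $\cos\theta\ge\frac12$, we get $|s|\le2\gamma\le b/4$.

The function $\gamma$ vanishes to second order at $t_j-1$. At that time $s=s'=\theta=0$, and hence $v=X'$. On $[t_j-1,t_j+1]$ we have $v'\le b=X''$, so $v\le X'$ there. Consequently
$$
s(t)\ge\int_{t_j-1}^tX'(1-\cos\theta)\ge0\qquad(|t-t_j|\le1).
$$
Outside these intervals, $r\ge b/2-b/4>0$. Thus $r>0$ at all times except possibly the $t_j$. Furthermore $r(t_j)\ge0$, with equality only if $\theta\equiv0$ on $[t_j-1,t_j]$.

Suppose that $y$ has a first zero $t^*$. If $r(t^*)=0$, then $y$ is constant on $[t^*-1,t^*]$, a contradiction. Otherwise $r\ge r_0>0$ near $t^*$. Just before $t^*$, the inequality $g_1\ge0$ gives $r\sin\theta\ge-|y|$, and so
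$$
|y|'\ge-2V|y|/r_0 .
$$
By Gronwall's inequality, $|y|$ cannot vanish at $t^*$. This is again a contradiction. ∎

### 5.2. A trajectory that almost reaches the target

*Proof of Theorem 2.4 (ii).* Write $p=-y$ and $p_j=p((j-1)P)$, so that $p_1=\delta$. Each period will begin and end with $s=\psi=0$ and $v=X'$.

Fix a Lipschitz function $\chi$ with values in $[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. In period $j$, put $Q=q+p_j$ and $K=V/4$. Up to time $t_j+3$, set
$$
v=X',\qquad p'=-\chi(t-t_j)\,Kp/Q,\qquad\psi=\arcsin(-p'/v).
$$

For $|t-t_j|\ge\frac14$ we have $Q\ge b/32$. For $|t-t_j|\le\frac14$, the ratio $p/Q^2$ is nonincreasing, because $K\ge6b\ge2|Q'|$. Hence $p/Q^2\le C\delta$ throughout. It follows that
$$
0\le\psi\le C\delta,\qquad|\psi'|\le C\delta\le W,\qquad1-\cos\psi\le C\delta\,p .
$$

By (3), $0\le s'=v(1-\cos\psi)\le-p'$. So $0\le s\le p_j$ and $0\le r\le Q$. On $[t_j+3,t_j+4]$, keep $\psi=0$ and bring $s$ back to zero with a fixed smooth monotone step function. The acceleration there is $-b/N+O(\delta)$, which lies in $(a_{\min},0)$. For the rest of the period keep $s=\psi=0$.

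We check admissibility. Since $r\sin\psi\le Kp/v\le p/2$,
$$
g_1=p\cos\psi-r\sin\psi-m(1-\cos\psi)\ge p\,(\cos\psi-\tfrac12-C\delta)\ge0 .
$$
For $\psi\ge0$, the corner $(q,m)$ minimizes over $\mathcal O_1$ the signed distance to the line carrying the left side of the vehicle. So $\mathcal O_1$ misses the interior of the vehicle.

The other three obstacles miss it too. On $[t_j-\frac12,t_j+4]$ this holds because $\gamma\ge b/(64P)$ while $|\zeta|\le C\delta$. At the other times it holds because $s=\psi=0$ and $p<b$.

On $[t_j,t_j+\sqrt{p_j}\,]$ we have $\chi(t-t_j)=1$ and $Q\le2p_j$. Hence $p_{j+1}\le\exp(-c/\sqrt{p_j})$, and Lemma 3.2 gives
$$
\operatorname{dist}(z(T),\Omega)=p_{k+1}\le1/\exp^{(k)}(c/\sqrt\delta).\qquad∎
$$

*Proof of Theorem 2.4 (iii).* For $\Delta t\le\frac12$, the interval $[T-1,T]$ contains an interval $I$ between two consecutive multiples of $\Delta t$. On $[T-1,T]$, the trajectory just constructed has $s=\psi=0$ and $y=-p_{k+1}$.

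Keep $v$, and replace $\psi$ on $I$ by a symmetric tent function of height at most $W\Delta t/2$. By varying the height we obtain every lateral displacement in $[0,c\,\Delta t^2]$. If $p_{k+1}\le c\,\Delta t^2$, choose the displacement $p_{k+1}$.

From the end of $I$ until time $T$, we then have $y=\psi=0$ and $0\le s\le p_{k+1}\le\gamma$. So the new trajectory ends in $\Omega$. It is admissible outside the interior of $I$, and in particular on $\mathcal D_{\Delta t}$.

Finally, choose $\delta$ so that the argument $c/\sqrt\delta$ in part (ii) equals $4\log^{(k)}(1/\Delta t)$. By (5), $p_{k+1}\le\Delta t^4$. This is at most $c\,\Delta t^2$ for small $\Delta t$. ∎

## 6. Conclusion

The margin test of [11] recovers every safe initial state in the limit. Over $k$ periods of Scenario 1, however, its error at $z_*$ has exact order $(\log^{(k)}(1/\varepsilon))^{-2}$, and no sound test on the sampled states can remove more than one logarithm. In Scenario 2, checking without a margin converges at least as slowly. Any power rate of convergence for these approximations therefore needs assumptions beyond rectangular shapes and piecewise constant obstacle accelerations.

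The examples rely on exact alignments. The target line $y=0$ places the side of the vehicle on the side of $\mathcal O_1$, and the traffic accelerates at a control bound of the vehicle. We make no claim about generic scenarios or about a particular finite difference scheme.

Three questions remain open:

- whether the best certificate in Theorem 2.2 needs a tower of height $k-1$ or of height $k$;
- whether such towers occur among fixed obstacles;
- whether every scenario of this kind, with a fixed horizon, converges at some iterated-logarithm rate.
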